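\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}
\usepackage{hyperref}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathscr{P}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Fup}{F_{\uparrow}}
\def\M{\mathbf{M}}

\begin{document}
\title{Equilibrium measures of sets of trajectories and the collapse of the Christoffel-Darboux measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Divided by its mean, the Christoffel-Darboux (CD) polynomial is a probability density. In finite dimension, and under a growth condition, the resulting CD measure converges to the equilibrium measure of the support. We ask what becomes of this theorem for the infinite-dimensional CD polynomial of Henrion and Lasserre. For nondecreasing trajectories with values in $[0,1]$ and the Legendre basis, the CD measure collapses to a Dirac mass at the arcsine distribution function. This holds when the algebraic degree $d$ and the harmonic degree $n$ tend to infinity at any relative speed, provided that the CD polynomial is at most $e^{o(d)}$ times its mean on the set. The condition is met by D-optimal designs, and by the uniform Dirichlet process when $n\log d=o(d)$. The limit depends on the basis, and every trajectory of the set is the limit for some basis. In contrast, Hilbert cubes and compact ellipsoids have an equilibrium measure which does not depend on the basis. The collapse follows from a Szeg\H{o}-type formula for maximal determinants of moment matrices, which we prove for the set of probability measures on a compact metric space under a localized interpolation assumption on the harmonics. In particular, for a non-pluripolar compact set $K\subset\R^\ell$ and power moments, the equilibrium measure of the set of probability measures on $K$ is the Dirac mass at the equilibrium measure of $K$.
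\end{abstract}

\section{Motivation}

Let $\mu$ be a probability measure on a compact set $F$ of trajectories in a Hilbert space $H$ with orthonormal basis $(e_k)$. To detect abnormal trajectories, Henrion and Lasserre \cite{hl24}, see also \cite{h24}, use as a score the CD polynomial $p^\mu_{d,n}$ of degree $d$ in the first $n$ harmonics $\langle f,e_k\rangle$. The reference level for this score is its mean $s={n+d\choose n}$ \cite[Lemma 3]{hl24}. In other words
\[
\beta^\mu_{d,n}\,:=\,s^{-1}\,p^\mu_{d,n}\,\mu
\]
is a probability measure on $F$. We call it the \emph{CD measure}. It tells which trajectories are responsible for the mean score.

In finite dimension the CD measure (or Bergman measure) forgets $\mu$. If $F\subset\R^n$ is a convex body on which the CD polynomial grows subexponentially with $d$, then the CD measure converges to the equilibrium measure $\omega(F)$ of pluripotential theory, which is spread over all of $F$ \cite{bbw11}. This suggests the following question:

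\emph{Does a compact set of trajectories have an equilibrium measure, to which the CD measures converge when both degrees increase?}\\

For the two compact sets displayed in \cite{hl24}, an ellipsoid and the Hilbert cube, the equilibrium measures of the finite-dimensional projections converge, and the limit is the same in all bases (Proposition \ref{cube}). Our main concern is the set
\[
\Fup\,:=\,\{f\in L^2([0,1]) : f \mbox{ is nondecreasing},\ 0\le f\le 1\}
\]
of normalized growth curves or cumulative doses. Write $d\wedge n:=\min(d,n)$ and consider the growth condition
\begin{equation}\label{growth}
\max_{f\in F}\,p^\mu_{d,n}(f)\,\le\, e^{o(d)}\,{n+d\choose n}\qquad\mbox{as } d\wedge n\to\infty,
\end{equation}
along some sequence of degrees, where $\mu$ may vary with $(d,n)$. It is a weak form of the moderate growth on $F$ that the detection scheme relies on. For $F=\Fup$ we prove the following.

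-- (i) With the Legendre basis and under \eqref{growth}, $\beta^\mu_{d,n}$ converges to the Dirac mass at the single trajectory $t\mapsto\frac2\pi\arcsin\sqrt t$. No relation between $d$ and $n$ is imposed. The equilibrium measures of the projections of $\Fup$ have the same limit.

-- (ii) With the cosine basis the limit trajectory is $t\mapsto t$. Every $f\in\Fup$ is the limit trajectory for some basis of Haar type, and for other such bases there is no limit.

-- (iii) In the Legendre and cosine bases, for a fixed $\mu$ satisfying \eqref{growth}, the score of a random inlier is $o(s)$ in probability. No fixed $\mu$ has a CD polynomial which is $O(s)$ uniformly on $\Fup$ as $d\wedge n\to\infty$.\\

These are special cases of Theorem \ref{main} and its corollaries. They rest on Theorem \ref{szego}, a limit formula for weighted determinants of moment matrices in terms of relative entropy.

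The closest earlier results are those of Berman, Boucksom and Witt Nystr\"om \cite{bb10,bbw11} on Fekete points and Bergman measures, and their extension to optimal designs \cite{bblw10}, see also \cite{hl24b,lpp22}. We borrow from \cite{bb10,bbw11} the idea of deducing convergence of measures from asymptotics of weighted determinants. In all these works the dimension is fixed. The projections of $\Fup$ in the Legendre basis are the classical moment spaces of $[0,1]$. Chang, Kemperman and Studden \cite{cks93} discovered that their \emph{volume} concentrates at the moments of the arcsine law. Gamboa and Lozada-Chang \cite{gl04} found the rate function, which is the entropy that appears in Theorem \ref{szego}, see also \cite{dtv18}. Those proofs use canonical moments, which are independent under the Lebesgue measure. We know of no such coordinates for CD measures or equilibrium measures. Instead we split the moment space into an approximate join of convex bodies, whose unknown contributions to the determinant cancel.

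\begin{remark}
The collapse is not a concentration of the data. In Example \ref{dirichlet} the measure $\mu$ is fixed, its support is all of $\Fup$, and its mean trajectory is $t\mapsto t$. Yet in the Legendre basis almost all of the mean score comes from trajectories close to the arcsine distribution function.
\end{remark}

\section{Preliminaries}

The set of Borel probability measures on a compact metric space $K$ is denoted by $\Prob(K)$. It carries the weak topology, metrized by the $1$-Wasserstein distance $\Was$. The uniform norm of functions, and its dual norm on linear functionals, are denoted by $\|\cdot\|$. Throughout,
\[
N:=n+1,\qquad s:={n+d\choose n}.
\]

\subsection{Polynomials and moments}

As in \cite{hl24}, $\pi_n$ is the orthogonal projection on the span of $e_1,\ldots,e_n$, and $P_{d,n}$ is the space of polynomials of degree at most $d$ in $\langle f,e_1\rangle,\ldots,\langle f,e_n\rangle$. The moment matrix $\M_{d,n}(\mu)$ is the Gram matrix in $L^2(\mu)$ of a basis of $P_{d,n}$. Whenever we write $p^\mu_{d,n}$ this matrix is assumed to be nonsingular, and
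\[
p^\mu_{d,n}(f)\,=\,\sum_{j=1}^s q_j(f)^2\,=\,\max_{0\neq q\in P_{d,n}}\frac{q(f)^2}{\int q^2d\mu}
\]
for any orthonormal basis $(q_j)$. Two classical constructions will be used.

-- A \emph{Fekete set} for a finite-dimensional space of continuous functions on a compact set is a set of interpolation nodes which maximizes the modulus of the interpolation determinant. By Cramer's rule its Lagrange functions are bounded by $1$.

-- A \emph{D-optimal design} of degree $j$ on a convex body $E\subset\R^n$ is an element of $\Prob(E)$ which maximizes the determinant of the moment matrix of degree $j$. It can be chosen with finite support. Its CD polynomial is at most ${n+j\choose n}$ on $E$ \cite{kw60}, so the design coincides with its own CD measure.

\subsection{Equilibrium measures}

A non-pluripolar compact set $D\subset\R^n$, for instance a set of positive volume, has an equilibrium measure $\omega(D)\in\Prob(D)$, the normalized Monge-Amp\`ere measure of its extremal function. It is covariant under affine bijections, and $\omega([0,1])$ is the arcsine law. The proofs of our main results use only the following property.

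-- (E1) The uniform probability measures on Fekete sets of $D$ for the polynomials of degree at most $d$ converge to $\omega(D)$ as $d\to\infty$ \cite[Theorem A]{bbw11}.

\noindent Proposition \ref{cube} uses three more, for convex bodies $D,D'$.

-- (E2) The equilibrium measure of the unit ball of $\R^n$ is the projection of the uniform measure on the unit sphere of $\R^{n+1}$ \cite{bt86}.

-- (E3) $\omega(D\times D')=\omega(D)\otimes\omega(D')$ \cite{bt86,b00}.

-- (E4) If $D\subset D'$ then $\omega(D)\ge\omega(D')|_D$. Indeed the two extremal functions are ordered and both vanish on $D$, so this is Demailly's inequality for the Monge-Amp\`ere measure of a maximum \cite[Chapter 3]{gz17}.

\begin{definition}
Let $F\subset H$ be compact and convex, with $\pi_nF$ of dimension $n$ for all $n$. If the measures $\omega(\pi_nF)$ converge weakly on $H$, their limit is called the equilibrium measure of $F$ in the basis $(e_k)$.
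\end{definition}

Since $\pi_n$ tends to the identity uniformly on $F$, all these measures are carried by one compact set. Thus it suffices to test convergence on finite-dimensional marginals.

\begin{proposition}\label{cube}
Let $(g_j)$ and $(e_k)$ be any two orthonormal bases of $H$, and let $c_j>0$.

(i) If $c_j\to0$, the ellipsoid $\{f:\sum_j\langle f,g_j\rangle^2/c_j^2\le1\}$ has equilibrium measure $\delta_0$ in the basis $(e_k)$.

(ii) If $\sum_j c_j^2<\infty$, the equilibrium measure of the cube $\{f:|\langle f,g_j\rangle|\le c_j\ \forall j\}$ in the basis $(e_k)$ is the law of $\sum_jc_j\xi_jg_j$, where the $\xi_j$ are independent with the arcsine law on $[-1,1]$.
\end{proposition}

\begin{proof}
(i) The set $\pi_nF$ is a centered ellipsoid. By (E2), for $k\le n$ the mean of $\langle f,e_k\rangle^2$ under $\omega(\pi_nF)$ is $\max_F\langle f,e_k\rangle^2/(n+1)$, which tends to zero.

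(ii) Fix $q\in\N$ and $\epsilon\in(0,1)$. For large $n$, let $l_1,\ldots,l_q$ be the vectors in the span of $\pi_ng_1,\ldots,\pi_ng_q$ such that $\langle l_i,c_jg_j\rangle=\delta_{ij}$ for $i,j\le q$. They tend to $g_i/c_i$, so we may assume that $|l_i-g_i/c_i|\max_F|f|\le\epsilon$. Complete them to a coordinate system on $\pi_nH$ by $n-q$ vectors of $\pi_nH$ orthogonal to $g_1,\ldots,g_q$, and let $J$ be the image of $F$ under these last coordinates. They do not depend on the components of $f$ along $g_1,\ldots,g_q$, while the other components of $f\in F$ contribute at most $\epsilon$ to $\langle l_i,f\rangle$. Hence
\[
[-1+\epsilon,1-\epsilon]^q\times J\ \subset\ \pi_nF\ \subset\ [-1-\epsilon,1+\epsilon]^q\times J.
\]
By (E3) the equilibrium measure of the right-hand set gives mass $1-O(q\sqrt\epsilon)$ to the left-hand set. By (E4) it is therefore within $O(q\sqrt\epsilon)$ of $\omega(\pi_nF)$ in total variation. Finally $\langle l_i,f\rangle$ is within $\epsilon$ of $\langle f,g_i\rangle/c_i$ on $\pi_nF$. Let $n\to\infty$ and then $\epsilon\to0$.
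\end{proof}

\subsection{Trajectories as measures}\label{setting}

The map $\nu\mapsto f_\nu$ given by $f_\nu(t):=\nu([0,t])$ is an affine homeomorphism from $\Prob([0,1])$ onto $\Fup$. By Fubini's theorem,
\begin{equation}\label{harmonics}
\langle f_\nu,e_k\rangle\,=\,\int v_k\,d\nu
\end{equation}
with $v_k(x):=\int_x^1e_k(t)\,dt$.

From now on, we assume more generally that $F\subset H$ is the image of $\Prob(K)$ under an affine homeomorphism $\nu\mapsto f_\nu$, where $K$ is a compact metric space, and that \eqref{harmonics} holds for some linearly independent continuous functions $1,v_1,v_2,\ldots$ on $K$. We identify $f_\nu$ with $\nu$, and we let
\[
V_n\,:=\,\mathrm{span}\{1,v_1,\ldots,v_n\},\qquad \dim V_n=N.
\]
Thus $\pi_nf_\nu$ is the restriction of $\nu$ to $V_n$. The next lemma shows in particular that $\pi_nF$ has dimension $n$.

\begin{lemma}\label{ball}
Let $S$ be compact and let $V\subset C(S)$ contain $1$ and have dimension at most $N$. There is $\nu_0\in\Prob(S)$ such that, for every linear functional $\lambda$ on $V$ with $\lambda(1)=0$ and $\|\lambda\|\le1/N$, the functional $\nu_0+\lambda$ on $V$ is represented by a probability measure on $S$, which depends continuously on $\lambda$.
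\end{lemma}

\begin{proof}
Let $\nu_0$ be uniform on a Fekete set $\{x_j\}$ of $V$, with Lagrange functions $L_j$. The measure $\sum_j(1/\dim V+\lambda(L_j))\,\delta_{x_j}$ represents $\nu_0+\lambda$. It is nonnegative because $\|L_j\|\le1$.
\end{proof}

Our assumption on the basis says that $V_n$ can interpolate with localized functions at about $N$ nodes.

\begin{definition}\label{density}
The basis has \emph{node density} $\tau\in\Prob(K)$ if there are numbers $\rho_n>0$ with $\rho_n\log n\to0$ and finite sets $X_n\subset K$ such that, for large $n$:

-- (A1) every $1$-Lipschitz function on $K$ is within $\rho_n$ of $V_n$ in the uniform norm;

-- (A2) $\#X_n\ge(1-\rho_n)N$, and for each $x\in X_n$ there is $w_x\in V_n$ which equals $1$ at $x$, vanishes on $X_n\setminus\{x\}$, and satisfies $|w_x(x')|\le N^{-5}$ whenever $\dist(x,x')\ge\rho_n$;

-- (A3) the uniform probability measures on $X_n$ converge to $\tau$.
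\end{definition}

These conditions are verified for the usual bases in Section \ref{examples}. The definition, and all results that use it, remain valid if $n$ is restricted to an infinite subset of $\N$.

\section{Splitting the harmonics}

Assume that the basis has node density $\tau$. Fix $\delta>0$ and a maximal set of points $z_1,\ldots,z_r\in K$ with mutual distances at least $\delta$. Let $\Delta$ be the simplex of probability vectors in $\R^r$, and for $a\in\Delta$ let
\[
[a]\,:=\,\sum_{i=1}^ra_i\,\delta_{z_i}\in\Prob(K).
\]
The symbols $O$ and $o$ may depend on $\delta$. We write $\eta:=N^{-4}$.

The next lemma describes $\pi_nF$ by the masses $m_i$ of $r$ cells, the shapes $y_i/m_i$ of the measure inside the cells, and a small number of remaining coordinates.

\begin{lemma}\label{split}
For large $n$ there are a basis of $V_n$, convex bodies $E_i\subset\R^{n_i}$ for $i=1,\ldots,r$, and numbers $\epsilon_n\to0$ with the following properties. The basis consists of positive functions $\chi_1,\ldots,\chi_r$ with sum $1$, of $r$ blocks of sizes $n_1,\ldots,n_r\ge0$, and of $k$ further functions. Denote their integrals against $\nu$ by
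\[
m(\nu)\in\Delta,\qquad y_i(\nu)\in\R^{n_i},\qquad u(\nu)\in\R^k,
\]
and let $\hat u:=(m_1,\ldots,m_{r-1},u)$.

(a) We have $k\log N=o(N)$, and the vector $\theta:=(n_1,\ldots,n_r)/\sum_in_i$ satisfies $\limsup_n\Was([\theta],\tau)\le2\delta$.

(b) Every $\nu\in\Prob(K)$ satisfies $\Was(\nu,[m(\nu)])\le3\delta$, $y_i(\nu)\in m_i(\nu)E_i$ and $|u(\nu)|_\infty\le1$.

(c) For every $a\in\Delta$ there are vectors $\bar y_i\in\R^{n_i}$ and a map $\bar u:\prod_iE_i\to\R^{r-1+k}$ such that the following holds. For all $\phi\in\prod_iE_i$ and $\xi\in[-\eta,\eta]^{r-1+k}$ there is $\nu\in\Prob(K)$, continuous in $\xi$, with
\[
y_i(\nu)=\bar y_i+(1-\epsilon_n)\,a_i\phi_i,\qquad \hat u(\nu)=\bar u(\phi)+\xi,\qquad |m(\nu)-a|_\infty\le\epsilon_n.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the cells.} We use Voronoi cells with random shifts, a standard device for partitioning metric spaces. Let $\kappa:=(\rho_n/\log n)^{1/2}$, so that $\rho_n/\kappa\to0$ and $\kappa\log n\to0$. Given $t\in[0,\delta/4]^r$, let $g_i(x):=\dist(x,z_i)+t_i$ and
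\begin{align*}
S_i&:=\{x\in K: g_i(x)+\kappa\le g_j(x)\ \ \forall j\ne i\},\\
X_{n,i}&:=\{x\in X_n: g_i(x)+3\kappa\le g_j(x)\ \ \forall j\ne i\}.
\end{align*}
A node $x$ belongs to no $X_{n,i}$ only if $|g_i(x)-g_j(x)|<3\kappa$ for some $i\neq j$. If $t$ is uniformly distributed, this has probability at most $12r^2\kappa/\delta$. So we can fix $t$ such that the sets $X_{n,i}$ miss at most this fraction of $X_n$. The sets $S_i$ are compact and disjoint. For large $n$, $S_i$ contains $z_i$ and all points within distance $\rho_n\le\kappa$ of $X_{n,i}$.

Let $h_i:=\max(0,\,1-(g_i-\min_jg_j)/\kappa)$. Since $\sum_jh_j\ge1$, the functions $\chi_i^0:=h_i/\sum_jh_j$ form a partition of unity with Lipschitz constants $O(1/\kappa)$. Moreover $\chi_i^0=1$ on $S_i$, and $\chi^0_i=0$ outside the ball of radius $2\delta$ about $z_i$. By (A1), approximate $\chi^0_1,\ldots,\chi^0_{r-1}$ in $V_n$ within $O(\rho_n/\kappa)$, and approximate $\chi^0_r$ by one minus their sum. Add to each approximant the constant $2/N$ plus the largest error, and divide by the (constant) sum. This gives $\chi_i\in V_n$ with
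\begin{equation}\label{chi}
\sum_i\chi_i=1,\qquad\chi_i\ge1/N,\qquad\|\chi_i-\chi_i^0\|\le\gamma_n,\qquad\gamma_n\to0.
\end{equation}
For large $n$ it follows that $\Was(\nu,[m(\nu)])\le\max_x\sum_i\chi_i(x)\,\dist(x,z_i)\le3\delta$.

\emph{Step 2: the basis.} Let $W_i$ be the space of functions in the span of $\{w_x:x\in X_{n,i}\}$ which vanish at $z_i$, and let $n_i:=\dim W_i$. Any $w\in W_i$ equals $\sum_{x\in X_{n,i}}w(x)w_x$, so by (A2)
\begin{equation}\label{local}
|w|\le\eta\,\|w\|\quad\mbox{on }K\setminus S_i.
\end{equation}
In particular $|w|$ attains its maximum on $S_i$. We have $\#X_{n,i}-1\le n_i\le\#X_{n,i}$, hence $k:=N-r-\sum_in_i\le(\rho_n+12r^2\kappa/\delta)N$. The points of $X_{n,i}$ are within $2\delta$ of $z_i$. Together with (A3), this gives (a).

Consider $v=\sum_i(c_i\chi_i+w_i)$ with $w_i\in W_i$, and let $A:=\max_i|c_i|$ and $B:=\max_i\|w_i\|$. Evaluating $v$ at the points $z_i$, and then on the sets $S_i$, gives
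\[
A\le\|v\|+r\gamma_nA+r\eta B,\qquad B\le\|v\|+A+r\eta B.
\]
Hence $A\le2\|v\|$ and $B\le4\|v\|$ for large $n$. So the sum $U:=\bigoplus_i(\R\chi_i\oplus W_i)$ is direct, and it has codimension $k$ in $V_n$. Take an Auerbach basis of the normed space $V_n/U$, that is, a basis of unit vectors whose coordinate functionals have norm one. Lift it to functions $\zeta_1,\ldots,\zeta_k$ of norm one. Every $v\in V_n$ can then be written as
\begin{equation}\label{coord}
v=\sum_i(c_i\chi_i+w_i)+\sum_lc'_l\zeta_l,\qquad|c'_l|\le\|v\|,\quad|c_i|\le2N\|v\|,\quad\|w_i\|\le4N\|v\|,
\end{equation}
because the component of $v$ in $U$ has norm at most $(k+1)\|v\|$. Our basis consists of the $\chi_i$, any bases of the $W_i$, and the $\zeta_l$. Clearly $|u(\nu)|_\infty\le1$.

\emph{Step 3: the bodies $E_i$.} Identify $\R^{n_i}$ with the dual of $W_i$, and let $B_i$ be its unit ball. The set $D_i:=y_i(\Prob(S_i))$ is compact and convex, and it contains $y_i(\delta_{z_i})=0$. For $c\in\R$ and $w\in W_i$ we have $\|w\|\le2\max_{S_i}|c+w|$, because $w(z_i)=0$. So Lemma \ref{ball}, applied to $\R\oplus W_i$ on $S_i$, gives a point $y_i^0$ with $B_i\subset2N(D_i-y_i^0)$. By \eqref{chi} and \eqref{local},
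\[
\frac{y_i(\delta_x)}{\chi_i(x)}\in\begin{cases}(1-\gamma_n)^{-1}D_i&\mbox{if }x\in S_i,\\ N\eta B_i\subset2N^{-2}(D_i-y_i^0)&\mbox{otherwise.}\end{cases}
\]
Both sets contain $0$, so both are contained in their sum
\[
E_i:=\Gamma D_i-2N^{-2}y_i^0,\qquad\Gamma:=(1-\gamma_n)^{-1}+2N^{-2}.
\]
Integration against $\chi_i\,d\nu$ gives $y_i(\nu)\in m_i(\nu)E_i$. This completes (b).

\emph{Step 4: proof of (c).} Given $\phi$, choose $\nu_i\in\Prob(S_i)$ with $\phi_i=\Gamma y_i(\nu_i)-2N^{-2}y_i^0$, and let $\tilde\nu:=\sum_ia_i\nu_i$. By \eqref{chi} and \eqref{local},
\[
|m(\tilde\nu)-a|_\infty\le\gamma_n,\qquad y_i(\tilde\nu)=a_iy_i(\nu_i)+R_i\quad\mbox{with}\quad\|R_i\|\le\eta.
\]
Define a linear functional $\lambda$ on $V_n$ as follows: it equals $-(1-1/N)R_i$ on $W_i$, its values at $\chi_1,\ldots,\chi_{r-1},\zeta_1,\ldots,\zeta_k$ are the entries of $\xi$, and $\lambda(1)=0$. By \eqref{coord}, $\|\lambda\|\le9rN\eta\le N^{-2}$ for large $n$. With $\nu_0$ given by Lemma \ref{ball} for $V_n$, the functional $\nu_0+N\lambda$ is represented by some $\nu'\in\Prob(K)$. Let
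\[
\nu:=(1-1/N)\,\tilde\nu+\nu'/N,\qquad 1-\epsilon_n:=(1-1/N)/\Gamma.
\]
On $V_n$ we have $\nu=(1-1/N)\tilde\nu+\nu_0/N+\lambda$. Hence
\[
y_i(\nu)=(1-\epsilon_n)\,a_i\,(\phi_i+2N^{-2}y_i^0)+y_i(\nu_0)/N,
\]
and $\hat u(\nu)-\xi$ does not depend on $\xi$. Finally $|m(\nu)-a|_\infty\le(1-1/N)\gamma_n+1/N\le\epsilon_n$.
\end{proof}

\section{Determinants of moment matrices}

For $\psi\in C(F)$ let
\[
\Phi_{d,n}(\psi)\,:=\,\sup_{\sigma\in\Prob(F)}\ \frac1{2ds}\log\det\M_{d,n}(e^{2d\psi}\sigma).
\]
A change of basis of $P_{d,n}$ adds to $\Phi_{d,n}$ a constant independent of $\psi$. Also $|\Phi_{d,n}(\psi)-\Phi_{d,n}(\psi')|\le\|\psi-\psi'\|$. The relative entropy is $\KL(\tau|\nu):=\int\log(d\tau/d\nu)\,d\tau$ if $\tau\ll\nu$, and $+\infty$ otherwise. It is jointly lower semicontinuous, and it does not increase when a Markov kernel is applied to both arguments.

We first consider weights that depend only on the masses $m(\nu)$ of Lemma \ref{split}. For $G\in C(\Delta)$ and $t\in[0,1]^r$ let
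\[
\Psi_G(t)\,:=\,\max_{a\in\Delta}\Big(G(a)+\sum_it_i\log a_i\Big),\qquad 0\log0:=0.
\]
Replacing $a_i$ by $(1-\epsilon)a_i+\epsilon/r$ shows that, as $\epsilon\to0$, $\Psi_G$ is the uniform limit of the same maximum restricted to $\min_ia_i\ge\epsilon/r$. In particular $\Psi_G$ is continuous.

\begin{lemma}\label{det}
In the setting of Lemma \ref{split} there are numbers $C_{d,n}$ such that, for every $G\in C(\Delta)$,
\[
\Phi_{d,n}(G\circ m)\,=\,C_{d,n}+\Psi_G(\theta)+o(1)\qquad\mbox{as }d\wedge n\to\infty.
\]
\end{lemma}

\begin{proof}
Let $\sigma_i\in\Prob(E_i)$ be the average of finitely supported D-optimal designs of degrees $1,\ldots,d$ on $E_i$. Order the monomials in $n_i$ variables by degree, breaking ties in any way. For $|\alpha|\le d$, let $q_{i,\alpha}$ be the monic orthogonal polynomial of $\sigma_i$ with leading monomial $\phi_i^\alpha$, and let $h_{i,\alpha}>0$ be its squared norm. Since $\sigma_i$ dominates $1/d$ times each design,
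\begin{equation}\label{kw}
\sum_{|\alpha|\le j}\frac{q_{i,\alpha}^2}{h_{i,\alpha}}\,\le\,d\,{n_i+j\choose j}\quad\mbox{on }E_i,\qquad0\le j\le d.
\end{equation}

Since $\sum_im_i=1$, the $s$ monomials
\begin{equation}\label{monomials}
u^b\prod_{i=1}^rm_i^{j_i}y_i^{\alpha_i}
\end{equation}
of degree exactly $d$ in the $N$ variables $(m,y,u)$ form a basis of $P_{d,n}$, which we use to define $\Phi_{d,n}$. Deleting the factor $m_r^{j_r}$ maps them bijectively to the monomials of degree at most $d$ in $(y,\hat u)$. As $m_r=1-\sum_{i<r}m_i$, these two bases are related by a triangular matrix with unit diagonal, and so they give the same determinants. By symmetry, the exponents of any one variable add up to $ds/N$ over all monomials. Let
\[
C_{d,n}\,:=\,\frac1{2ds}\sum\ \sum_{i=1}^r\log h_{i,\alpha_i},
\]
where the outer sum is over the monomials \eqref{monomials}.

\emph{Upper bound.} Let $d_i:=j_i+|\alpha_i|$, and replace each monomial \eqref{monomials} by
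\[
Q\,:=\,u^b\prod_im_i^{d_i}\,q_{i,\alpha_i}(y_i/m_i).
\]
This change of basis is again triangular with unit diagonal. For $\sigma\in\Prob(F)$, Lemma \ref{split}(b) and the definition of $\Psi_G$ give
\[
\int Q^2e^{2dG(m)}d\sigma\,\le\,T_Q\;e^{2d\Psi_G(d_1/d,\ldots,d_r/d)}\prod_ih_{i,\alpha_i},\qquad
T_Q:=\int\prod_i\frac{q_{i,\alpha_i}(y_i/m_i)^2}{h_{i,\alpha_i}}\,d\sigma.
\]
Fix $b$ and $d_1,\ldots,d_r$, and sum $T_Q$ over all $\alpha_i$ with $|\alpha_i|\le d_i$. Since $y_i/m_i\in E_i$, by \eqref{kw} the sum is at most $d^r$ times its number of terms. Hence $\sum_QT_Q\le d^rs$, and $\prod_QT_Q\le d^{rs}$ by the inequality of arithmetic and geometric means. Hadamard's inequality now yields
\[
\Phi_{d,n}(G\circ m)\,\le\,C_{d,n}+\mathbb{E}\,\Psi_G(d_1/d,\ldots,d_r/d)+\frac{r\log d}{2d},
\]
where the expectation refers to a monomial \eqref{monomials} drawn uniformly. The number $d_i$ is the total exponent of $n_i+1$ of the $N$ variables, so it has a beta-binomial law. With $t_i:=(n_i+1)/N=\theta_i+o(1)$,
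\[
\mathbb{E}\,\frac{d_i}d=t_i,\qquad\mathrm{Var}\,\frac{d_i}d=t_i(1-t_i)\,\frac{d+N}{d(N+1)}\le\frac1d+\frac1N.
\]
By uniform continuity of $\Psi_G$, the expectation above is $\Psi_G(\theta)+o(1)$.

\emph{Lower bound.} Fix $\epsilon>0$ and let $a\in\Delta$ with $\min_ia_i\ge\epsilon/r$. Draw $\phi$ from $\bigotimes_i\sigma_i$ and, independently, draw $\xi$ uniformly from $[-\eta,\eta]^{r-1+k}$. Let $\sigma$ be the law of the measure $\nu$ of Lemma \ref{split}(c). On its support $G(m)\ge G(a)-o(1)$, uniformly in $a$. Since $y_i=\bar y_i+(1-\epsilon_n)a_i\phi_i$,
\[
\det\M_{d,n}(\sigma)\,=\,\det\mathbf{G}\cdot\prod_i\big((1-\epsilon_n)a_i\big)^{2n_ids/N},
\]
where $\mathbf G$ is the Gram matrix of the functions
\[
(\bar u(\phi)+\xi)^b\prod_i\phi_i^{\alpha_i},\qquad|b|+\sum_i|\alpha_i|\le d,
\]
and $b$ now has $r-1+k$ entries. Order these functions first by $b$, in an order compatible with $|b|$, and then lexicographically by $(\alpha_1,\ldots,\alpha_r)$. Let $\Lambda_b(\xi)$ be the product of the monic Legendre polynomials on $[-\eta,\eta]$ whose degrees are the entries of $b$, and let
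\[
Z\,:=\,\Lambda_b(\xi)\prod_iq_{i,\alpha_i}(\phi_i).
\]
Integrating first in $\xi$, we see that $Z$ is orthogonal to all functions that precede the one with index $(b,\alpha)$, and that its inner product with the latter is $\mathbb{E}Z^2$. So the squared distance from that function to the span of its predecessors is at least
\[
\mathbb{E}Z^2\,=\,\mathbb{E}\Lambda_b^2\,\prod_ih_{i,\alpha_i}\,\ge\,(\eta/2)^{2|b|}\prod_ih_{i,\alpha_i}.
\]
Here we used that the monic Legendre polynomial of degree $j$ has mean square $\prod_{l=1}^jl^2/(4l^2-1)\ge4^{-j}$ on $[-1,1]$. The product of these squared distances is $\det\mathbf G$. Therefore
\[
\Phi_{d,n}(G\circ m)\,\ge\,C_{d,n}+G(a)-o(1)+\sum_i\frac{n_i}N\log\big((1-\epsilon_n)a_i\big)-\frac{r-1+k}N\log(2N^4).
\]
By Lemma \ref{split}(a) the last term is $o(1)$, and $n_i/N=\theta_i+o(1)$. Maximize over $a$, let $d\wedge n\to\infty$, and then let $\epsilon\to0$.
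\end{proof}

The number $C_{d,n}$ carries all the information on the bodies $E_i$. We never need to evaluate it.

\begin{theorem}\label{szego}
Let $F$ be as in Section \ref{setting}, and let the basis have node density $\tau$. Then for every $\psi\in C(F)$,
\[
\lim_{d\wedge n\to\infty}\big(\Phi_{d,n}(\psi)-\Phi_{d,n}(0)\big)\,=\,\max_{\nu\in\Prob(K)}\big(\psi(\nu)-\KL(\tau|\nu)\big).
\]
\end{theorem}

\begin{proof}
Fix $\delta$ and let $G(a):=\psi([a])$. By Lemma \ref{split}(b), $\|\psi-G\circ m\|\le\mathrm{osc}(3\delta)$, where $\mathrm{osc}$ is the modulus of continuity of $\psi$ for $\Was$. Apply Lemma \ref{det} to $G$ and to $0$. Since $\Psi_0(\theta)=\sum_i\theta_i\log\theta_i$,
\[
\Big|\Phi_{d,n}(\psi)-\Phi_{d,n}(0)-\max_{a\in\Delta}\big(\psi([a])-\KL([\theta]\,|\,[a])\big)\Big|\,\le\,\mathrm{osc}(3\delta)+o(1).
\]
Take any sequence of degrees with $d\wedge n\to\infty$. By Lemma \ref{split}(a) and a diagonal argument, there are a subsequence, indexed by $j$, and numbers $\delta_j\to0$ such that the left-hand side tends to $0$ and $\tau_j:=[\theta]$ tends to $\tau$. Let $K_j$ be the set of the points $z_i$ associated with $\delta_j$. It remains to prove that
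\[
\max_{\nu\in\Prob(K_j)}\big(\psi(\nu)-\KL(\tau_j|\nu)\big)\ \longrightarrow\ \max_{\nu\in\Prob(K)}\big(\psi(\nu)-\KL(\tau|\nu)\big).
\]
The upper limit is at most the right-hand side, by compactness and lower semicontinuity.

For the lower limit, fix $\nu\in\Prob(K)$ and write $\nu=g\tau+\nu_s$, with $\nu_s$ carried by a $\tau$-null Borel set $A$. An optimal coupling of $\tau$ and $\tau_j$ gives a Markov kernel $T_j$ from $K$ to $K_j$ with $\tau T_j=\tau_j$. Its mean displacement $x\mapsto\int\dist(x,x')\,T_j(x,dx')$ is bounded and tends to $0$ in $L^1(\tau)$. On $A$, redefine $T_j$ as a Borel map to a nearest point of $K_j$. Then the mean displacement tends to $0$ in $L^1(\nu)$ as well, so $\nu T_j\to\nu$. Moreover $\nu T_j\in\Prob(K_j)$ and $\KL(\tau_j|\nu T_j)\le\KL(\tau|\nu)$. The claim follows.
\end{proof}

\begin{remark}
If $g\in C(K)$ is positive and $\psi(\nu)=-\log\int g\,d\nu$, Jensen's inequality shows that the limit is $-\int\log g\,d\tau$, attained at the measure proportional to $\tau/g$. This is the geometric mean familiar from Szeg\H{o}'s limit theorem for Toeplitz determinants.
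\end{remark}

\section{Infinite-dimensional equilibrium measure}

\subsection{Asymptotic properties}

\begin{theorem}\label{main}
Let $F$ be as in Section \ref{setting}, and let the basis have node density $\tau$. Consider a sequence of degrees with $d\wedge n\to\infty$, and measures $\mu\in\Prob(F)$, possibly depending on $(d,n)$, which satisfy \eqref{growth}. Then $\beta^\mu_{d,n}$ converges weakly to the Dirac mass at $f_\tau$.

In particular, D-optimal designs of $P_{d,n}$ on $F$ converge to this Dirac mass whenever $d\wedge n\to\infty$.
\end{theorem}

\begin{proof}
Let $\psi\in C(F)$. Choose a basis $(q_j)$ of $P_{d,n}$ which is orthonormal for $\mu$ and orthogonal for $e^{2d\psi}\mu$, and compute all determinants in this basis. By Jensen's inequality,
\[
\Phi_{d,n}(\psi)\,\ge\,\frac1{2ds}\sum_j\log\int e^{2d\psi}q_j^2\,d\mu\,\ge\,\frac1s\sum_j\int\psi\,q_j^2\,d\mu\,=\,\int\psi\,d\beta^\mu_{d,n}.
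\]
For every $\sigma\in\Prob(F)$ we have
\[
\det\M_{d,n}(\sigma)\,\le\,\Big(\frac1s\,\mathrm{trace}\,\M_{d,n}(\sigma)\Big)^s\,=\,\Big(\frac1s\int p^\mu_{d,n}\,d\sigma\Big)^s,
\]
so \eqref{growth} gives $\Phi_{d,n}(0)\le o(1)$. Therefore $\int\psi\,d\beta^\mu_{d,n}\le\Phi_{d,n}(\psi)-\Phi_{d,n}(0)+o(1)$. Apply this to $t\psi$ with $t>0$, and use Theorem \ref{szego}:
\[
\limsup\int\psi\,d\beta^\mu_{d,n}\,\le\,\max_\nu\big(\psi(\nu)-t^{-1}\KL(\tau|\nu)\big).
\]
By Pinsker's inequality the right-hand side tends to $\psi(\tau)$ as $t\to0$. The same argument for $-\psi$ gives $\int\psi\,d\beta^\mu_{d,n}\to\psi(\tau)$.

A D-optimal design satisfies $p^\mu_{d,n}\le s$ on $F$ and $\beta^\mu_{d,n}=\mu$, which proves the last statement.
\end{proof}

\begin{corollary}\label{equilibrium}
If the basis has node density $\tau$, then the equilibrium measure of $F$ in this basis exists, and it is the Dirac mass at $f_\tau$.
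\end{corollary}

\begin{proof}
Let $\mu_{d,n}$ be uniform on a Fekete set of $P_{d,n}$ in $F$, with Lagrange functions $L_j$. Its CD polynomial is $s\sum_jL_j^2\le s^2$, and its CD measure is $\mu_{d,n}$. For fixed $n$ and $d\to\infty$, we have $\log s=o(d)$, and by (E1) the image of $\mu_{d,n}$ under $\pi_n$ tends to $\omega(\pi_nF)$. Choose $d=d(n)\ge n$ so large that $\log s\le d/n$ and that this image is within $1/n$ of $\omega(\pi_nF)$ in the Wasserstein distance of $H$. By Theorem \ref{main}, $\mu_{d(n),n}$ tends to the Dirac mass at $f_\tau$. So does $\omega(\pi_nF)$, since $\pi_n$ tends to the identity uniformly on $F$.
\end{proof}

\subsection{The score of an inlier}

The mean $s$ of the CD polynomial is used in \cite[Section 4.1 and Example 1]{hl24} as its order of magnitude on $F$. In the present setting and for large degrees, it is neither the typical order nor the maximal one.

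\begin{corollary}\label{score}
Let the basis have a node density, and let $\mu\in\Prob(F)$ be fixed, with nonsingular moment matrices.

(i) Along any sequence of degrees with $d\wedge n\to\infty$ for which \eqref{growth} holds, $p^\mu_{d,n}/s\to0$ in $\mu$-probability.

(ii) Without any growth assumption, $\max_Fp^\mu_{d,n}/s\to\infty$ as $d\wedge n\to\infty$.
\end{corollary}

\begin{proof}
(i) By Theorem \ref{main}, $p^\mu_{d,n}/s\to0$ in $L^1(\mu)$ on the complement of each open ball centered at $f_\tau$. This suffices if $f_\tau$ is not an atom of $\mu$. If it is an atom, we use in addition that $p^\mu_{d,n}(f_\tau)\le1/\mu(\{f_\tau\})$ and $s\to\infty$.

(ii) Suppose that $p^\mu_{d,n}/s$ is bounded on $F$ along a sequence with $d\wedge n\to\infty$. Then \eqref{growth} holds. By (i) and bounded convergence, $\int p^\mu_{d,n}\,d\mu/s\to0$. But this integral equals $1$.
\end{proof}

\section{Illustration}\label{examples}

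We now check Definition \ref{density} in three cases, and then check \eqref{growth} for a fixed measure. In the first two examples we localize Lagrange functions by multiplying them with a peaked polynomial of small degree. This is a classical device, used for Fekete points in \cite{mo10}.

\begin{example}\label{legendre}\rm
(Power moments and the Legendre basis.) Let $K\subset\R^\ell$ be compact and non-pluripolar. Let $v_1,v_2,\ldots$ be the nonconstant monomials ordered by degree, scaled so that $\|v_k\|=1/k$. Then $f_\nu:=\sum_k(\int v_kd\nu)\,e_k$ embeds $\Prob(K)$ in a Hilbert cube, as required in Section \ref{setting}.

Let $j$ be the largest integer with $\R[x]_j\subset V_n$, so that $N=(1+O(1/j))\dim\R[x]_j$. Let $J:=\lceil\sqrt j\,\rceil$ and $\rho_n:=j^{-1/5}$. Let $X_n$ be a Fekete set of degree $j-2J$ in $K$, with Lagrange polynomials $L_x$, and let
\[
w_x(x')\,:=\,L_x(x')\,\Big(1-\frac{|x-x'|^2}{(\mathrm{diam}\,K)^2}\Big)^J.
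\]
Then $\#X_n=(1-O(j^{-1/2}))N$, and $|w_x(x')|\le\exp(-j^{1/10}/(\mathrm{diam}\,K)^2)$ when $|x-x'|\ge\rho_n$. This gives (A2). A Lipschitz function on $K$ extends to a cube, where Jackson's theorem gives (A1) with error $O(1/j)$. By (E1), (A3) holds with $\tau=\omega(K)$. Corollary \ref{equilibrium} now reads:
\begin{center}
\emph{the equilibrium measure of $\Prob(K)$ is the Dirac mass\\ at the equilibrium measure of $K$.}
\end{center}
For $\Fup$ with the Legendre basis of $L^2([0,1])$ we have $V_n=\R[x]_n$. So the node density is the arcsine law, and $f_\tau(t)=\frac2\pi\arcsin\sqrt t$.
\end{example}

\begin{example}\label{cosine}\rm
(Cosine and Chebyshev bases.) Consider $\Fup$ with $e_1=1$ and $e_k(t)=\sqrt2\cos((k-1)\pi t)$. In the variable $\vartheta=\pi x\in[0,\pi]$, the space $V_n$ is spanned by $1,\vartheta,\sin\vartheta,\ldots,\sin(n-1)\vartheta$. Let $\rho_n:=n^{-1/5}$. To obtain (A1), subtract the affine interpolant at the endpoints, and apply Jackson's theorem to the odd periodic extension.

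Let $J:=\lceil\sqrt n\,\rceil$ and $q:=n-1-J$. Take the nodes $\vartheta_j:=2\pi j/(2q+1)$ for $1\le j\le q$, and let
\[
\Omega(\vartheta):=\frac{\cos^{2J}(\vartheta/2)}{2q+1}\sum_{|l|\le q}\cos l\vartheta,\qquad w_j(\vartheta):=\Omega(\vartheta-\vartheta_j)-\Omega(\vartheta+\vartheta_j).
\]
Then $w_j$ is an odd trigonometric polynomial of degree at most $n-1$, and $w_j(\vartheta_l)=\delta_{jl}$. For $\vartheta\in[0,\pi]$ the distance from $\vartheta+\vartheta_j$ to $2\pi\mathbb Z$ is at least $|\vartheta-\vartheta_j|$. Hence $|w_j(\vartheta)|\le2\exp(-J(\vartheta-\vartheta_j)^2/4)$, which gives (A2). The node density is the Lebesgue measure, and $f_\tau(t)=t$.

The substitution $t\mapsto-\cos\pi t$ turns this basis, up to signs, into the Chebyshev basis used in \cite{hl24}. There the limit trajectory is $t\mapsto\frac12+\frac1\pi\arcsin t$ on $[-1,1]$.
\end{example}

\begin{example}\label{haar}\rm
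(Bases of Haar type.) Let $t_1,t_2,\ldots$ be distinct and dense in $(0,1)$. Let $(e_k)$ be an orthonormal basis of $L^2([0,1])$ such that $e_1,\ldots,e_n$ span the step functions with jumps in $\{t_1,\ldots,t_{n-1}\}$. For $\Fup$, the space $V_n$ consists of the continuous piecewise affine functions with nodes $X_n=\{0,1,t_1,\ldots,t_{n-1}\}$. Conditions (A1) and (A2) hold with the hat functions $w_x$ and with $\rho_n$ equal to the mesh of $X_n$.

Given any $\tau\in\Prob([0,1])$, start from a sequence whose empirical measures tend to $\tau$. For every $j$, replace its term of index $j^2$ by the $j$th element of $\frac12,\frac14,\frac34,\frac18,\ldots$ Move every other term, of index $k$ say, by at most $1/k$, so that these terms are distinct, not dyadic, and in $(0,1)$. The mesh is then $O(n^{-1/2})$ and the node density is $\tau$. Thus \emph{every} trajectory of $\Fup$ is the limit trajectory for some basis.

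Alternatively, let the terms of non-square index alternate between blocks close to $0$ and blocks close to $1$, each block being much longer than all earlier ones together. We get the node densities $\delta_0$ and $\delta_1$ along two subsequences. In such a basis $\Fup$ has no equilibrium measure.

This example also shows that Theorem \ref{main} fails for bounded $d$. For $d=1$, let $\mu$ be uniform on the $N$ step trajectories $f_{\delta_x}$ with $x\in X_n$. Then $p^\mu_{1,n}(\nu)=N\sum_x(\int w_xd\nu)^2\le N=s$. But $\beta^\mu_{1,n}=\mu$ tends to the law of a unit step placed at a random time with distribution $\tau$.
\end{example}

\begin{example}\label{dirichlet}\rm
(A fixed measure satisfying the growth condition.) Let $\mu\in\Prob(\Fup)$ be the Dirichlet process with the Lebesgue measure as parameter. By \cite{s94} it is the law of
\[
\nu=\sum_{j\ge1}b_j\prod_{l<j}(1-b_l)\;\delta_{x_j},
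\]
where all the $b_j$ and $x_j$ are independent and uniform on $[0,1]$. For any basis of $L^2([0,1])$ there is a constant $A_n$ such that $|v(x)-v(x')|\le A_n\|v\|\,|x-x'|^{1/2}$ for all $v\in V_n$. We claim that
\begin{equation}\label{dp}
\max_{\Fup}\,p^\mu_{d,n}\,\le\,4\,\big(8d^2N(2N+A_n)\big)^{4N}.
\end{equation}

Let $q\in P_{d,n}$ with $\max_{\Fup}|q|=|q(\nu^*)|=1$. Markov's inequality on segments bounds by $2d^2$ the derivative of $q$ at any $\nu$ in any direction $\nu'-\nu$, where $\nu,\nu'\in\Prob([0,1])$. By Lemma \ref{ball}, a functional $\lambda$ with $\lambda(1)=0$ and $\|\lambda\|\le1/N$ is a difference of two such directions. Hence
\[
|q(\nu)-q(\nu^*)|\,\le\,4d^2N\,\big\|(\nu-\nu^*)|_{V_n}\big\|.
\]
By Carath\'eodory's theorem we may take $\nu^*$ with at most $N$ atoms, and write it in the above form with parameters $b_j^*,x_j^*$ for $j\le N$ and $b^*_N=1$. Let $\epsilon:=(8d^2N(2N+A_n))^{-2}$. With probability at least $\epsilon^{2N}$ we have $|b_j-b^*_j|\le\epsilon$ and $|x_j-x_j^*|\le\epsilon$ for all $j\le N$. The weights of $\nu$ and $\nu^*$ are the laws of the first success in independent trials with success probabilities $b_j$ and $b_j^*$. By coupling the trials, their $\ell^1$ distance is at most $2N\epsilon$ on this event. Then $\|(\nu-\nu^*)|_{V_n}\|\le(2N+A_n)\sqrt\epsilon$, and so $|q(\nu)|\ge1/2$. Thus $\int q^2d\mu\ge\epsilon^{2N}/4$. This proves that the moment matrices are nonsingular and that \eqref{dp} holds.

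By \eqref{dp}, in every basis \eqref{growth} holds when $d$ grows fast enough with $n$. The inequalities of Markov and Bernstein allow $A_n=2n^2$ for the Legendre basis and $A_n=2\pi n$ for the cosine basis. In these two bases \eqref{growth} holds as soon as $n\log d=o(d)$. So the same data, in the same Hilbert space, give CD measures which collapse to two different trajectories.
\end{example}

Table \ref{tab} collects the equilibrium measures that we have found.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
set $F$ & basis & equilibrium measure\\
\hline
\hline
Hilbert cube & any & product of arcsine laws\\
\hline
compact ellipsoid & any & Dirac mass at the center\\
\hline
$\Fup$ & Legendre & Dirac mass at $t\mapsto\frac2\pi\arcsin\sqrt t$\\
\hline
$\Fup$ & cosine & Dirac mass at $t\mapsto t$\\
\hline
$\Fup$ & Haar type & any prescribed Dirac mass, or none\\
\hline
$\Prob(K)$, $K$ non-pluripolar & power moments & Dirac mass at $\omega(K)$\\
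\hline
\end{tabular}
\caption{Equilibrium measures of infinite-dimensional compact sets.}
\label{tab}
\end{center}
\end{table}

\section{Conclusion}

For monotone trajectories, in a basis with a node density and under the growth condition \eqref{growth}, the CD measure forgets the underlying measure, as it does in finite dimension. But its limit is a single trajectory, selected by the basis rather than by the geometry of the set. One consequence is that, for a fixed measure and large degrees, the dimension of $P_{d,n}$ overestimates the score of a typical inlier by an unbounded factor. We have not treated other convex classes, such as trajectories with a bounded derivative, and we do not know which compact convex sets, besides cubes and ellipsoids, have an equilibrium measure that is independent of the basis.

\end{document}
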